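# A short proof of the limit theorems for adaptive importance sampling by minimization of estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Badowski (2015) selects an importance sampling parameter by minimizing, in one or many stages, an estimator of cross-entropy, mean square, or inefficiency constant. The main result of that work is that the minimization results converge almost surely and are asymptotically normal. If a zero-variance parameter exists, two new estimators approach it faster than the two classical ones, and cross-entropy has four times the asymptotic covariance of the classical mean square estimator. We give a short proof under the same or weaker assumptions, covering random budgets, inexact minimization, and the multi-phase methods. The main simplification is that all the estimators are built from the Laplace transform of one finite-dimensional statistic.

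## 1 Introduction

Suppose that $\alpha=\mathbb E_{\mathbb Q_1}(Z)$ is to be computed by simulation. Importance sampling (IS) draws from another distribution $\mathbb Q(b)$ and averages $ZL(b)$, where $L(b)=d\mathbb Q_1/d\mathbb Q(b)$. A parameter $b$ can be judged by a cross-entropy, by the mean square of $ZL(b)$, or by the inefficiency constant, which is variance times mean cost. These functions are unknown, so one minimizes estimators of them.

The classical cross-entropy and mean square estimators are described in [10], and their target parameters are compared in [2]. Jourdain and Lelong [7] proved convergence and asymptotic normality for exact single-stage minimization of the mean square estimator over Gaussian shifts. Marin, Pudlo and Sedki [8] proved multi-stage consistency when the target parameter is an explicit integral.

Badowski [1] added two new estimators and treated all four, in one or many stages, with gradient-based stopping. The main theorem of [1] is announced in its abstract and developed over Chapters 6–8. It has three parts:

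1. The minimization results converge almost surely (Theorem 7 below).
2. They are asymptotically normal (Theorem 13).
3. If a zero-variance parameter exists, the new estimators converge faster, and the covariances for the classical ones differ by a factor of four (Theorems 14–16).

We know of no other proof covering all of this. Ours is shorter for three reasons.

- Both parametrizations studied in [1] have the form $\ln L(b)=\theta(b)^TY$. A scalar strong law therefore gives convergence of all estimators with all derivatives. No uniform strong law or estimator-specific derivative bound is needed.
- The minimization methods can be analysed through their cluster points. Analyticity makes minimum points unique, which replaces the rank and linear inequality criteria of [1].
- One linearization and one influence function formula cover all four estimators. We need neither the stochastic programming theorem of [11] nor a martingale central limit theorem.

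The tools are classical. The form of $\ln L$ is that of a curved exponential family [4], and Lemma 4 is a version of the continuity theorem for Laplace transforms [3]. The sphere argument in Lemma 6 appears in [1, 6, 7]. Lemma 10 is Cramér's linearization (see [12, Chapter 5] and [7, Remark 1.3]), and the use of Scheffé's lemma in Lemma 12 follows [8]. From [1] we keep the moment approach to Lemma 3, the Hessian bound in Lemma 5, and the two observations behind Section 6: exact minimality on every sample and the Fisher identity. A counterpart of the first observation for the log-variance loss is studied in [9]. No result of [1] is used without proof.

## 2 The minimized functions and their estimators

Write $\mathbb E=\mathbb E_{\mathbb Q_1}$. Let $A\subset\mathbb R^l$ be open. For $b\in A$ let $\mathbb Q(b)$ be equivalent to $\mathbb Q_1$, with $L(b)=e^{\ell(b)}$ jointly measurable and $C^2$ in $b$. Thus
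$$\mathbb E_{\mathbb Q(b)}(L(b)h)=\mathbb Eh.\tag{1}$$
For the two classical estimators, outside Section 6, equivalence is needed only on $\{Z\ne0\}$, because (1) is applied only to functions $h$ vanishing elsewhere.

Assume $\mathbb Q_1(Z\neq0)>0$, and let $C\ge0$ be the cost of one simulation. Put
$$\mathrm{ce}=\mathbb E(Z\ell),\quad \mathrm{msq}=\mathbb E(Z^2L),\quad \mathrm{var}=\mathrm{msq}-\alpha^2,\quad c=\mathbb E(C/L),\quad \mathrm{ic}=c\cdot\mathrm{var}.$$

There are two sampling schemes.

- In *single-stage minimization* (SSM), points are drawn independently from a fixed $\mathbb Q(b')$. With budget $t$ we use the first $N_t$ of them, where $N_t$ may be random, is a.s. finite, and tends to infinity a.s.
- In *multi-stage minimization* (MSM), $t=k$ is the stage. Given a random parameter $b_{k-1}$, we draw $N_k=n_k$ independent points from $\mathbb Q(b_{k-1})$, where $n_k$ is deterministic.

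Let $P_th$ be the sample mean of $L(b')h$ in SSM and of $L(b_{k-1})h$ in MSM. The classical estimators are
$$\widehat{\mathrm{ce}}_t=P_t(Z\ell),\qquad \widehat{\mathrm{msq}}_t=P_t(Z^2L),$$
and the new estimators of [1] are
$$\widehat{\mathrm{msq2}}_t=P_t(Z^2L)\,P_t(1/L),\qquad \widehat{\mathrm{ic}}_t=\tfrac{N_t}{N_t-1}\,P_t(C/L)\big(\widehat{\mathrm{msq2}}_t-(P_tZ)^2\big).$$
We write $\hat f_t$ for any of the four and $f$ for the function it estimates, so $\mathrm{msq2}=\mathrm{msq}$. Limits are taken as $t\to\infty$, and "eventually" means for all large $t$.

## 3 Two parametrizations and the convergence of the estimators

**Exponential change of measure (ECM).** Let $X$ be a random vector such that no nontrivial linear combination of its coordinates is a.s. constant. Let $\Psi(b)=\ln\mathbb Ee^{b^TX}$, assume that $A=\{\Psi<\infty\}$ is open, and put $\ell(b)=\Psi(b)-b^TX$. The function $\Psi$ is real analytic, and its Hessian is a covariance matrix of $X$, hence positive definite.

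**Linear tilting of Gaussian stopped sequences (LETGS).** Under $\mathbb Q_1$ let $\eta_1,\eta_2,\dots$ be independent standard normal vectors. Let $\Lambda_0,\Lambda_1,\dots$ be adapted matrices and $\tau$ a stopping time. The measure $\mathbb Q(b)$, $b\in\mathbb R^l$, shifts the conditional mean of $\eta_{k+1}$ to $\Lambda_kb$. All variables are determined at time $\tau$, which is a.s. finite under these measures wherever (1) is used. Then
$$\ell(b)=b^TGb+b^TW,\qquad G=\tfrac12\sum_{k<\tau}\Lambda_k^T\Lambda_k,\qquad W=-\sum_{k<\tau}\Lambda_k^T\eta_{k+1}.$$
As in [1], assume $\mathbb Q_1(Z\ne0,\ b^TGb>0)>0$ for all $b\ne0$. Completing squares gives $L(b)\ge L_0:=\exp(-\frac12\sum_{k\le\tau}|\eta_k|^2)$.

Sections 3 and 4 concern these two settings. In both, $\ell$ is convex and
$$\ell(b)=\theta(b)^TY\tag{2}$$
with $\theta$ deterministic and real analytic. In ECM take $Y=(1,X)$ and $\theta=(\Psi(b),-b)$. In LETGS take $Y=(G,W)$ and $\theta=(bb^T,b)$.

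**Definition 1.** A variable $S$ is *admissible* if every $h$ with $|h|\le\lambda|S|e^{\lambda|Y|}$ for some $\lambda>0$ is integrable and satisfies $P_th\to\mathbb Eh$ a.s.

In SSM, the strong law shows that $S$ is admissible whenever $\mathbb E(|S|e^{\lambda|Y|})<\infty$ for all $\lambda$. The exponential moment assumptions of [1, Section 6.11] imply this, since $e^{\lambda|x|}\le\prod_j(e^{\lambda x_j}+e^{-\lambda x_j})$.

For MSM we use exactly the assumptions of [1, Section 7.3]. Let $F(x)=\sup_{|b|\le x}|\Psi(b)|$ in ECM and $F(x)=x^2/2$ in LETGS.

**Condition 2.** We have $A=\mathbb R^l$. For some deterministic $R_k$, a.s. $|b_k|\le R_k$ eventually. For some integer $r\geq1$,
$$\sum_k n_k^{-r}\exp\big(\lambda F(\lambda R_{k-1})\big)<\infty\quad\text{for all }\lambda>0.$$

**Lemma 3.** *Assume Condition 2 and $\mathbb E|S|^{2r+\delta}<\infty$ for some $\delta>0$. In LETGS assume also that $\tau$ and $\max_{k<\tau}\|\Lambda_k\|$ are bounded on $\{S\ne0\}$. Then $S$ is admissible in MSM.*

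*Proof.* On $\{S\neq0\}$ the variable $|Y|$ has all exponential moments, and for each $\kappa\ge1$ there is a $\lambda$ with
$$\mathbb E\big(1_{S\ne0}L(b)^\kappa\big)\le\lambda\exp(\lambda F(\lambda|b|)).\tag{3}$$
In ECM this holds because $\mathbb EL(b)^\kappa=\exp(\kappa\Psi(b)+\Psi(-\kappa b))$. In LETGS it holds because, on $\{S\ne0\}$, $G$ is bounded and $|W|$ is at most a constant times a fixed finite sum of the $|\eta_k|$.

Let $h$ be as in Definition 1. By Hölder's inequality, $h$ has a finite moment of order greater than $2r$. A second use of Hölder's inequality, with (3), gives for a new $\lambda$
$$\mathbb E_{\mathbb Q(b)}|L(b)h|^{2r}=\mathbb E\big(|h|^{2r}L(b)^{2r-1}\big)\le\lambda\exp(\lambda F(\lambda|b|)).$$
The Marcinkiewicz–Zygmund inequality [5, Chapter 3] states that the mean of $n$ i.i.d. copies of $\xi$ has $2r$-th central moment at most $B_rn^{-r}E|\xi|^{2r}$, where $B_r$ depends only on $r$. Applied conditionally on $b_{k-1}$, it shows that
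$$\sum_k1_{|b_{k-1}|\le R_{k-1}}\,|P_kh-\mathbb Eh|^{2r}$$
has finite expectation. Its terms therefore tend to zero a.s. ∎

Say that functions converge *smoothly* if they converge locally uniformly together with all their derivatives.

**Lemma 4.** *If $S$ is admissible, then $\mathbb E(SL^{\pm1})$ may be differentiated any number of times under the expectation, and a.s. $P_t(SL^{\pm1})\to\mathbb E(SL^{\pm1})$ smoothly.*

*Proof.* By (2), $P_t(SL^{\pm1})=\mathcal L_t(\pm\theta(b))$, where $\mathcal L_t(y)=P_t(Se^{y^TY})$. On a ball, each $y$-derivative of $Se^{y^TY}$ is bounded by $|S|e^{\lambda|Y|}$ for some integer $\lambda$. This justifies differentiation under $\mathbb E$.

Almost surely, the averages of all these bounds converge, and so do the averages of all the derivatives at all rational $y$. Each derivative of $\mathcal L_t$ thus converges on a dense set, and on each ball it is eventually Lipschitz with a constant independent of $t$. Hence it converges locally uniformly. Now compose with $\pm\theta$. ∎

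Consequently, a.s. $\hat f_t\to f$ smoothly under the following assumptions.

| Estimator | Assumption |
|---|---|
| ce | $ZY$ integrable (SSM), or $Z$ admissible (MSM) |
| msq | $Z^2$ admissible |
| msq2 | $Z^2$ and $1$ admissible |
| ic | $Z^2$, $1$ and $C$ admissible |

The first row is immediate from $\widehat{\mathrm{ce}}_t=\theta^TP_t(ZY)$. In the last row, $P_tZ\to\alpha$ follows by splitting $Z$ at $|Z|=1$.

**Lemma 5.** *If $Z^2$ is admissible, then $\nabla^2\mathrm{msq}$ is positive definite, and in LETGS $\nabla^2\mathrm{msq}\succeq M:=2\mathbb E(Z^2L_0G)\succ0$. In LETGS, even without admissibility, $\mathrm{msq}$ has a unique minimum point if it is finite somewhere.*

*Proof.* We have $\nabla^2L\succeq L\nabla^2\ell$. The right side is $L\nabla^2\Psi$ in ECM and is at least $2L_0G$ in LETGS. This proves the first claim.

For the second, put $S_j=Z^21_{|Z|+|Y|\le j}$. The kernels of the matrices $\mathbb E(S_jL_0G)$ decrease to $\{0\}$, so $\mathbb E(S_jL)$ is strongly convex for large $j$. The remainder $\mathbb E((Z^2-S_j)L)$ is nonnegative, convex and, by Fatou's lemma, lower semicontinuous. ∎

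## 4 Minimization methods and the convergence of their results

Let $\epsilon_t\ge0$ be random tolerances with $\epsilon_t\to0$ a.s. The choice $\epsilon_t=0$ gives exact minimization. The stopping criterion for a result $d_t$ is
$$|\nabla\hat f_t(d_t)|\le\epsilon_t.\tag{4}$$
We describe the three methods of [1] by the properties that we use. In the last two, $A=\mathbb R^l$, the function $\mathrm{msq}$ has a unique minimum point $b^*$, and we have pilot results $p_t\to b^*$ a.s. The first method supplies such $p_t$. "Bounded" means a.s. bounded as $t\to\infty$.

**One-phase method.** The results $d_t$ eventually satisfy (4).

**Two-phase method.** The results $d_t$ are bounded and $\hat f_t(d_t)\le\hat f_t(p_t)$. For a fixed $\delta>0$, (4) holds whenever $|d_t-p_t|<\delta$.

**Three-phase method.** Here $f=\mathrm{ic}$. A penalized $C^1$ function $g_t\ge\hat f_t$ equals $\hat f_t$ on the ball of radius $\rho_t$ about $p_t$, where a.s.
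$$\liminf\rho_t>\sup\{|b-b^*|:\mathrm{ic}(b)\le\mathrm{ic}(b^*)\}.\tag{5}$$
Put $\gamma_t=\nabla\hat f_t(p_t)$ and fix $0<w_1<w_2<1$. A step $q_t=p_t-s_t\gamma_t$, with $s_t\geq0$, satisfies the Wolfe conditions
$$g_t(q_t)\le g_t(p_t)-w_1s_t|\gamma_t|^2,\qquad \gamma_t^T\nabla g_t(q_t)\le w_2|\gamma_t|^2.\tag{6}$$
The result satisfies $g_t(d_t)\le g_t(q_t)$ and $|\nabla g_t(d_t)|\le\epsilon_t$. Both $q_t$ and $d_t$ are bounded.

**Lemma 6.** *Let $f_t$ be deterministic, convex, real analytic functions on an open convex set containing $b^*$. Let $f$ be a $(-\infty,\infty]$-valued function on a neighbourhood of $b^*$, with unique minimum point $b^*$. Suppose that, along every sequence of times tending to infinity,*
$$f_t(b^*)\to f(b^*),\qquad \liminf f_t(x_t)\ge f(x)\ \text{ whenever }x_t\to x\text{ in this neighbourhood}.\tag{7}$$
*Then $f_t$ eventually has a unique minimum point. If $\nabla f_t(d_t)\to0$, then $d_t\to b^*$ and $f_t(d_t)\to f(b^*)$.*

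*Proof.* Take a sphere of small radius $\delta$ about $b^*$. By (7) and compactness, there is $\nu>0$ such that eventually $f_t\ge f_t(b^*)+\nu$ on it. Convexity along rays gives $|\nabla f_t|\ge\nu/\delta$ on and outside the sphere, so $d_t$ eventually lies inside. Hence $d_t\to b^*$. Convergence of the values follows from (7) and $f_t(d_t)\le f_t(b^*)+|\nabla f_t(d_t)||d_t-b^*|$.

The minimum of $f_t$ over the ball is attained inside it, so it is global. If there were a second minimum point, $f_t$ would be constant on the segment joining the two. By analyticity it would be constant along that line up to the sphere, which is impossible. ∎

**Theorem 7.** *In SSM and MSM the following hold a.s.*

*(a) Use the one-phase method in one of these cases:*

- *$f=\mathrm{ce}$, the assumption in the table holds, and $\mathrm{ce}$ has a minimum point $b^*$ with positive definite Hessian;*
- *$f=\mathrm{msq}$, or $f=\mathrm{msq2}$ in ECM, and $\mathrm{msq}$ has a unique minimum point $b^*$. The assumption in the table is required only in MSM.*

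*Then $\hat f_t$ eventually has a unique minimum point, $d_t\to b^*$, and $\hat f_t(d_t)\to f(b^*)$.*

*(b) Use the two-phase method for $\mathrm{msq2}$, or for $\mathrm{ic}$ with $C=1$, under the assumption in the table. Then $d_t\to b^*$, $\hat f_t(d_t)\to f(b^*)$, and (4) holds eventually.*

*(c) Use the three-phase method under the assumption in the table. Put $\gamma=\nabla\mathrm{ic}(b^*)$ and*
$$v=\inf\{s\ge0:\gamma^T\nabla\mathrm{ic}(b^*-s\gamma)\le w_2|\gamma|^2\},\qquad\mu=\mathrm{ic}(b^*)-w_1v|\gamma|^2.$$
*Then (4) holds eventually, the cluster points of $q_t$ lie in $\{\mathrm{ic}\le\mu\}$, and those of $d_t$ lie in $D=\{\mathrm{ic}\le\mu,\ \nabla\mathrm{ic}=0\}$. If $\gamma\ne0$, then $\mu<\mathrm{ic}(b^*)$.*

*Proof.* (a) The estimators are analytic, and they are eventually convex:

- $\widehat{\mathrm{msq}}_t$ is convex because $\ell$ is.
- In ECM, $\widehat{\mathrm{msq2}}_t=P_t(Z^2e^{-b^TX})P_t(e^{b^TX})$ is zero or a product of log-convex functions. As in [1], it may be minimized over all of $\mathbb R^l$.
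- $\nabla^2\widehat{\mathrm{ce}}_t$ is $P_t(Z)\nabla^2\Psi$ or $2P_t(ZG)$. It is eventually positive definite at $b^*$, hence everywhere. Likewise $\mathrm{ce}$ is strictly convex.

It remains to check (7). Smooth convergence gives it, except for the mean square estimators in SSM, where $\mathrm{msq}$ may be infinite near $b^*$. There, convergence at $b^*$ is the strong law. The truncations $S_j$ from Lemma 5 are admissible, so
$$\liminf\widehat{\mathrm{msq}}_t(x_t)\ge\sup_j\mathbb E(S_jL(x))=\mathrm{msq}(x).$$
Truncating $1$ in the same way gives $\liminf P_t(1/L(x_t))\ge1$. Now apply Lemma 6.

(b) Every cluster point $x$ of $d_t$ satisfies $f(x)\le f(b^*)$, so $x=b^*$. Then $d_t-p_t\to0$, which gives (4). The values converge by local uniform convergence.

(c) We have $\hat f_t\le g_t$ and $g_t(d_t)\le g_t(q_t)\le\hat f_t(p_t)$. So all cluster points of $q_t$ and $d_t$ lie in $\{\mathrm{ic}\le\mathrm{ic}(b^*)\}$. By (5), both points eventually lie inside the ball on which $g_t=\hat f_t$. We may thus replace $g_t$ by $\hat f_t$, and (4) follows.

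Pass to any subsequence with $q_t\to q$ and $d_t\to d$. Then $\nabla\mathrm{ic}(d)=0$ and $\mathrm{ic}(d)\le\mathrm{ic}(q)\le\mathrm{ic}(b^*)$, which settles the case $\gamma=0$. If $\gamma\ne0$, then $s_t=|q_t-p_t|/|\gamma_t|$ tends to some $s$, and $q=b^*-s\gamma$. In the limit, the second inequality in (6) gives $s\ge v$, and the first then gives $\mathrm{ic}(q)\le\mu$. Finally, $v>0$ by continuity, since $w_2<1$. ∎

**Remark 8.** Three implementation choices of [1] fit this description.

(i) In the one-phase method, [1] imposes (4) only on an event that guarantees a minimum point. This event is the existence of a unique minimum point, except for $\widehat{\mathrm{msq}}_t$ in ECM. There it is the event that the sample meets a fixed set of positive probability. That also holds eventually, since $P_t$ applied to the indicator of the set has a positive limit.

(ii) The three-phase method is used in [1] for LETGS with $c\ge c_{\min}>0$. Let $\sigma$ be the least eigenvalue of $M$. Lemma 5 gives $\mathrm{ic}(b)\ge c_{\min}(\mathrm{var}(b^*)+\sigma|b-b^*|^2/2)$, so the right side of (5) is at most $\rho$, where
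$$\rho^2=\tfrac2\sigma\big(\mathrm{ic}(b^*)/c_{\min}-\mathrm{var}(b^*)\big).$$
In [1], $\rho_t^2$ is the plug-in estimate of $\rho^2$ plus a positive constant, or a fixed positive number if that estimate is not positive. The estimate converges by admissibility and Lemma 4, so (5) holds. The points $q_t,d_t$ are kept within a fixed multiple of $\rho_t$ from $p_t$, so they are bounded.

(iii) In MSM one takes $b_k=d_k$ if $|d_k|\le R_k$, and any point of that ball otherwise. If $R_k\to\infty$, then eventually $b_k=d_k$.

## 5 Asymptotic normality of the minimization results

We return to a general family as in Section 2. The $d_t$ are now assumed measurable, and $b^*$ denotes their limit.

**Condition 9.** The function $f$ is $C^2$ near $b^*$, $\nabla f(b^*)=0$, and $H=\nabla^2f(b^*)$ is invertible. In probability, $d_t\to b^*$ and $\nabla^2\hat f_t\to\nabla^2f$ uniformly near $b^*$.

Under the assumptions in the table, Lemmas 4 and 5 give this condition, with a.s. convergence, in Theorem 7(a) and (b). It holds in (c) when $D$ is a single point with invertible Hessian.

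**Lemma 10.** *Under Condition 9, with probability tending to one,*
$$d_t-b^*=(H^{-1}+o_p(1))\big(\nabla\hat f_t(d_t)-\nabla\hat f_t(b^*)\big).\tag{8}$$
*If the convergences in Condition 9 are a.s., then a.s. (8) holds eventually, with $o(1)$ in place of $o_p(1)$.*

*Proof.* The difference of the gradients equals $H_t(d_t-b^*)$, where $H_t=\int_0^1\nabla^2\hat f_t(b^*+s(d_t-b^*))\,ds\to H$. ∎

**Condition 11.** In SSM, $N_t/t\to1/u$ in probability for some $u\in(0,\infty)$, and we put $a_t=t/u$. In MSM, $b_k\to b'$ in probability for some $b'\in A$, and $a_k:=n_k\to\infty$.

Call a random vector $U$ *regular* if $b\mapsto\mathbb E(L(b)|U|^2)$ is finite at $b'$ and, in MSM, continuous there.

**Lemma 12.** *Under Condition 11, for regular $U$,*
$$\sqrt{a_t}\,(P_tU-\mathbb EU)\Rightarrow\mathcal N\big(0,\ \mathbb E(L(b')UU^T)-\mathbb EU\,\mathbb EU^T\big).$$

*Proof.* In SSM this is Anscombe's theorem [5, Chapter 7]: the central limit theorem for i.i.d. square-integrable summands remains valid with $N_t$ terms if $N_t/a_t\to1$ in probability.

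In MSM, first replace $b_{k-1}$ by a deterministic sequence $x_k\to b'$. By Scheffé's lemma, $L(x_k)|U|^2\to L(b')|U|^2$ in $L^1(\mathbb Q_1)$. Hence the covariances of the summands converge, and for each $\delta>0$
$$\mathbb E\big(L(x_k)|U|^2\,1_{L(x_k)|U|>\delta\sqrt{n_k}}\big)\to0.$$
These are the hypotheses of the Lindeberg–Feller theorem [12, Proposition 2.27], which gives the stated limit.

So the conditional characteristic function, given $b_{k-1}=x_k$, has the Gaussian limit along every sequence $x_k\to b'$. Evaluated at the random $b_{k-1}$, it therefore converges in probability. It is bounded, so we may take expectations. ∎

Each estimator is a homogeneous polynomial $\Phi$ in a vector of averages $P_tm$, apart from the factor $N_t/(N_t-1)$ in $\widehat{\mathrm{ic}}_t$. Moreover $f=\Phi(\mathbb Em)$. Define
$$\psi=\nabla\Big(\sum_j\partial_j\Phi(\mathbb Em)\,m_j\Big)\Big|_{b=b^*}.$$

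| $f$ | $m$ | $\Phi$ | $\psi$ |
|---|---|---|---|
| ce | $Z\ell$ | $x_1$ | $Z\nabla\ell$ |
| msq | $Z^2L$ | $x_1$ | $Z^2\nabla L$ |
| msq2 | $(Z^2L,1/L)$ | $x_1x_2$ | $Z^2\nabla L+\mathrm{msq}\,\nabla(1/L)$ |
| ic | $(Z^2L,1/L,C/L,Z)$ | $x_3(x_1x_2-x_4^2)$ | $\nabla\big(\mathrm{var}\,C/L+c\,(Z^2L+\mathrm{msq}/L-2\alpha Z)\big)$ |

**Theorem 13.** *Assume Conditions 9 and 11 and $\nabla\hat f_t(d_t)=o_p(a_t^{-1/2})$. At $b^*$, let $\nabla\mathbb Em=\mathbb E\nabla m$ and let $\nabla m$ be regular. For $\mathrm{msq2}$ assume also that $P_tm(b^*)\to\mathbb Em(b^*)$ in probability, and for $\mathrm{ic}$ that $m(b^*)$ is regular. Then*
$$d_t-b^*=-H^{-1}P_t\psi+o_p(a_t^{-1/2}).\tag{9}$$
*Consequently $\sqrt{a_t}(d_t-b^*)\Rightarrow\xi\sim\mathcal N(0,V_f)$, where*
$$V_f=H^{-1}\,\mathbb E(L(b')\psi\psi^T)\,H^{-1},$$
*and $a_t(f(d_t)-f(b^*))\Rightarrow\frac12\xi^TH\xi$.*

*Proof.* The factor $N_t/(N_t-1)$ tends to one and can be dropped. Since $\nabla f(b^*)=0$, the chain rule gives, at $b^*$,
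$$\nabla\hat f_t=\sum_j\partial_j\Phi(P_tm)\,(P_t-\mathbb E)\nabla m_j+\sum_j\big(\partial_j\Phi(P_tm)-\partial_j\Phi(\mathbb Em)\big)\nabla\mathbb Em_j.$$
Except for $\mathrm{ic}$, the second sum vanishes, because each $\mathbb Em_j$ is $f$ or $1$. For $\mathrm{ic}$, expand it to first order in $(P_t-\mathbb E)m=O_p(a_t^{-1/2})$. By Lemma 12, in every case
$$\nabla\hat f_t(b^*)=(P_t-\mathbb E)\psi+o_p(a_t^{-1/2}).$$
Euler's identity gives $\mathbb E\psi=(\deg\Phi)\nabla f(b^*)=0$. Now (8) yields (9), Lemma 12 yields the normal limit, and Taylor's formula yields the last claim. ∎

These hypotheses are implied by those of [1, Sections 8.5–8.7]. In ECM and LETGS, regularity follows by dominated convergence if $S^2e^{\lambda|Y|}$ is integrable for all $\lambda$ and each relevant $S$ among $Z,Z^2,1,C$.

## 6 The case of a zero- or optimal-variance parameter

A parameter $b^*$ is *optimal-variance* if $|Z|L(b^*)$ is a.s. a positive constant $\beta$. It is *zero-variance* if, in addition, $Z$ has a.s. constant sign, so that $ZL(b^*)=\alpha\neq0$.

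**Theorem 14.** *Let $f=\mathrm{msq2}$ with $b^*$ optimal-variance, or $f=\mathrm{ic}$ with $b^*$ zero-variance. Then a.s. $b^*$ minimizes $\hat f_t$ for every $t$ with $N_t\ge2$. Under Condition 9, with probability tending to one,*
$$d_t-b^*=(H^{-1}+o_p(1))\,\nabla\hat f_t(d_t).$$
*Thus for any rate $e_t>0$, $\nabla\hat f_t(d_t)=o_p(e_t)$ implies $d_t-b^*=o_p(e_t)$. If the convergences in Condition 9 are a.s., exact minimization a.s. gives $d_t=b^*$ eventually.*

*Proof.* The Cauchy–Schwarz inequality gives $\widehat{\mathrm{msq2}}_t(b)\ge(P_t|Z|)^2$ for all $b$. Equality holds at $b^*$, because a.s. every sample point satisfies $Z^2L(b^*)=\beta|Z|$ and $1/L(b^*)=|Z|/\beta$. If $Z$ has constant sign, it follows that $\widehat{\mathrm{ic}}_t\ge0=\widehat{\mathrm{ic}}_t(b^*)$. In both cases $\nabla\hat f_t(b^*)=0$, and Lemma 10 applies. ∎

Write $\mathbb E_*=\mathbb E_{\mathbb Q(b^*)}$ and $\zeta=\nabla\ell(b^*)$, and put
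$$I=\mathbb E_*(\zeta\zeta^T),\qquad J=\mathbb E_*\Big(\frac{L(b')}{L(b^*)}\,\zeta\zeta^T\Big).$$

**Theorem 15.** *Let $b^*$ be optimal-variance. Let $I$ and $J$ be finite, with $I$ positive definite. Suppose that $\mathbb E(1/L)$ and $\mathrm{msq}$ can be differentiated twice under the expectation at $b^*$. Then $V_{\mathrm{msq}}=\frac14I^{-1}JI^{-1}$, which is positive definite. If $b^*$ is zero-variance and $\mathrm{ce}$ can be differentiated in the same way, then*
$$V_{\mathrm{ce}}=4V_{\mathrm{msq}}.$$

*Proof.* Differentiating $\mathbb E(1/L)=1$ twice gives $\mathbb E_*\zeta=0$ and $\mathbb E_*\nabla^2\ell(b^*)=I$. Since $Z^2L(b^*)=\beta^2/L(b^*)$,
$$\psi_{\mathrm{msq}}=\beta^2\zeta/L(b^*),\qquad H_{\mathrm{msq}}=\beta^2\,\mathbb E_*\big(\nabla^2\ell(b^*)+\zeta\zeta^T\big)=2\beta^2I.\tag{10}$$
In the zero-variance case $Z=\alpha/L(b^*)$, so
$$\psi_{\mathrm{ce}}=\alpha\zeta/L(b^*),\qquad H_{\mathrm{ce}}=\alpha I.\tag{11}$$
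Thus $H^{-1}\psi$ equals $I^{-1}\zeta/L(b^*)$ for $\mathrm{ce}$ and half of this for $\mathrm{msq}$. This gives both covariances. The matrix $J$ is positive definite because $I$ is and $L(b')/L(b^*)>0$. ∎

The last theorem combines these results in the two concrete settings. If $\alpha<0$, replace $Z$ by $-Z$.

**Theorem 16.** *Consider ECM with $A=\mathbb R^l$, or LETGS with $\tau$ and $\max_{k<\tau}\|\Lambda_k\|$ bounded. Assume Condition 11 and, in MSM, Condition 2. Let $b^*$ be zero-variance with $\alpha>0$. For $\mathrm{ic}$, let $C$ be admissible and $c>0$. Then each method of Theorem 7 gives $d_t\to b^*$ a.s. If $\epsilon_t=o_p(a_t^{-1/2})$, then, with $V=I^{-1}JI^{-1}\succ0$,*
$$\sqrt{a_t}\,(d_t-b^*)\Rightarrow\begin{cases}\mathcal N(0,V)&\text{for ce},\\ \mathcal N(0,V/4)&\text{for msq},\\ 0&\text{for msq2 and ic}.\end{cases}$$
*If $\epsilon_t=0$, the last two estimators a.s. give $d_t=b^*$ eventually.*

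*Proof.* The constant $1$ is admissible. Since $Z=\alpha e^{-\theta(b^*)^TY}$, so are all powers of $Z$. This supplies the integrability and regularity assumptions used above.

As $\mathrm{var}(b^*)=0$, Lemma 5 shows that $b^*$ is the unique minimum point of both $\mathrm{msq}$ and $\mathrm{ic}$. Hence $D=\{b^*\}$ and $H_{\mathrm{ic}}=c(b^*)H_{\mathrm{msq}}\succ0$. By (10), $I\succ0$. By (11) and $\mathbb E_*\zeta=0$, the convex function $\mathrm{ce}$ has a minimum at $b^*$ with positive definite Hessian. Apply Theorems 7, 13, 14 and 15. ∎

## 7 Conclusions

The proof uses randomness only through a scalar strong law and a finite-dimensional central limit theorem. We have not revisited the efficiency criteria, the Euler scheme examples or the numerical experiments of [1], which lie outside its main theorem.

The argument also sharpens the comparison in two ways. For the new estimators, Theorem 14 shows that the error is asymptotically a fixed linear image of the final gradient, so it is controlled by the stopping tolerance. For the classical estimators computed from the same sample, (9)–(11) give, under the assumptions of Theorem 16,
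$$d_t^{\mathrm{ce}}-b^*=2\,(d_t^{\mathrm{msq}}-b^*)+o_p(a_t^{-1/2}).$$
The factor of four between the covariances thus comes from a factor of two between the errors themselves.
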